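# Random-Facet on the Klee–Minty Cube: From Quadratic to Subexponential by a Change of Objective Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The RANDOM-FACET simplex algorithm takes at most $e^{2\sqrt n}$ expected pivot steps on a linear program over a combinatorial $n$-cube. Matoušek's abstract examples need $\exp(\Omega(\sqrt n))$ steps. Gärtner showed that the linear programs among these examples, including the Klee–Minty program, need only $O(n^2)$.

I determine how far the quadratic bound extends when the polytope is kept and the objective function varies. Consider linear functions on the $n$-dimensional Klee–Minty cube that are constant on no edge and involve at most $k\ge1$ variables besides the usual one. For the worst such function and start vertex, the expected number of pivot steps is, up to constant factors,

$$n^2\exp\Big(\Theta\big(\min\big\{k,\sqrt{k\ln(en/k)}\big\}\big)\Big).$$

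The worst case is therefore quadratic exactly if $k=O(1)$, and polynomial exactly if $k=O(\log n)$. For unrestricted $k$ it is $\exp(\Theta(\sqrt n))$. Up to the constant in the exponent, the Klee–Minty polytope itself is as hard for RANDOM-FACET as any abstract objective function on a cube. The best published lower bound I know for linear programs with $m$ inequalities is $\exp(\tilde\Omega(m^{1/3}))$.

The upper bound holds for a larger family of cubes, which realizes all linearly inducible Matoušek orientations. The lower bound uses an objective function that makes the Klee–Minty cube compute random parities.

## 1 Introduction

This section describes the polytopes and their orientations, states the result, and relates it to earlier work. It ends with the version of RANDOM-FACET used in the proofs.

**The quadratic bound.** RANDOM-FACET is due to Kalai [9] and, in dual form, to Matoušek, Sharir and Welzl [12]. Gärtner [4] bounds its expected number of pivot steps by $e^{2\sqrt n}-1$ on every acyclic orientation of the $n$-cube with a unique sink in each face. Matoušek [11] found a class of such orientations on which $\exp(\Omega(\sqrt n))$ steps are needed.

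The main new theorem of [4] says that about $\frac34n^2$ steps suffice for each *linearly inducible* member of this class, meaning each one that comes from a linear program. One may ask whether the polytopes or the objective functions are responsible for this speed. We will see that it depends on the objective functions being very sparse.

**Forest cubes.** Take a rooted forest on $[n]=\{1,\dots,n\}$ in which every non-root $i$ has a parent $\pi(i)<i$. Choose $0<\varepsilon<1/2$ such that every node has fewer than $1/(2\varepsilon)$ children. The associated *forest cube* is defined by

$$\xi_i\le x_i\le1-\xi_i,\qquad \xi_i:=\varepsilon\sum_{j:\,\pi(j)=i}x_j,\qquad i\in[n].\tag{1}$$

Induction from $i=n$ downwards gives $0\le\xi_i<1/2$ at every feasible point. Hence (1) is an iterated deformed product of segments, and so a combinatorial cube [1]. Its vertices correspond to the sign vectors $v\in\{+1,-1\}^n$, via

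$$x_i=(1-v_i)/2+v_i\xi_i .$$

We write $v\oplus i$ for the neighbor of $v$ obtained by changing the sign $v_i$.

The path $\pi(i)=i-1$ yields the *Klee–Minty cube* [10],

$$0\le x_n\le1,\qquad \varepsilon x_{i+1}\le x_i\le1-\varepsilon x_{i+1}\quad(i<n).$$

For $\varepsilon=1/3$ this is the running example of [4], with the variables numbered in reverse. Its *standard* objective function is $x_1$.

**Objective functions.** Every linear function can be written as $\sum_i\varepsilon^{\operatorname{depth}(i)}a_ix_i$, where roots have depth $0$. We identify it with the vector $a$, and we minimize it. The *price* of index $i$ at vertex $v$ is

$$y_i(v):=\begin{cases}a_i,& i\text{ a root},\\ v_{\pi(i)}\,y_{\pi(i)}(v)+a_i,&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 1.1** *Moving from $v$ to $v\oplus i$ changes the objective value by a positive multiple of $v_iy_i(v)$.*

**Proof.** Let $i_0,\dots,i_h=i$ be the path from a root to $i$. The variable $x_i$ changes by $\delta=v_i(1-2\xi_i)$. The variable $x_{i_g}$ changes by $\varepsilon^{h-g}v_{i_g}\cdots v_{i_{h-1}}\delta$, and variables off the path do not change. The total change is

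$$\varepsilon^h\delta\sum_{g=0}^h a_{i_g}v_{i_g}\cdots v_{i_{h-1}}=\varepsilon^h(1-2\xi_i)\,v_iy_i(v).\qquad\square$$

Accordingly, $i$ is called *improving* at $v$ if $v_iy_i(v)<0$.

**Definition 1.2** *An objective function is* nondegenerate *if no price $y_i(v)$ vanishes, that is, if it is constant on no edge. It is* $k$-sparse *if $a_i\ne0$ for at most $k$ non-roots $i$.*

A small perturbation makes a nondegenerate function take distinct values at all vertices, as required in [4], without changing the orientation.

In our numbering, a *Matoušek orientation* is given by an invertible lower-triangular matrix $A$ over $GF(2)$. Index $i$ is improving at $w\in GF(2)^n$ if $(Aw)_i=1$. By [4, Lemma 5.1], linear inducibility implies that $A^{-1}$ has at most one off-diagonal one in each row.

**Observation 1.3** *If $A^{-1}$ has this property, the orientation of $A$ is induced by a $0$-sparse objective function on a forest cube.*

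**Proof.** Write $A^{-1}=I+P$, and let $\pi(i)$ be the position of the one in row $i$ of $P$, if there is one. Row $i$ of $A=I+P+P^2+\cdots$ then marks $i$ and its ancestors. Put $a_i=1$ at the roots and $a_i=0$ elsewhere. With $v_i=(-1)^{w_i}$, equation (2) gives $v_iy_i(v)=(-1)^{(Aw)_i}$. □

Weber and Gärtner [14] identified this forest structure and realized the same orientations by P-matrix linear complementarity problems. For us, the observation shows that Gärtner's quadratic bound concerns the case $k=0$ of the theorem below.

**The result.** Define $\mu(n,0):=0$ and

$$\mu(n,k):=\min\Big\{k,\ \sqrt{k\ln(en/k)}\Big\},\qquad1\le k\le n.$$

**Theorem 1.4** *There are absolute constants $\alpha,\gamma>0$ such that the following holds for all $n\geq1$ and $0\le k\le n$.*

*(i) On every $n$-dimensional forest cube, for every nondegenerate $k$-sparse objective function and every start vertex, the expected number of pivot steps of RANDOM-FACET is at most*

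$$\frac{n(n+3)}4\,e^{12\mu(n,k)}.$$

*(ii) On the $n$-dimensional Klee–Minty cube, for any $0<\varepsilon<1/2$, there are a nondegenerate $k$-sparse objective function and a start vertex for which this expectation is at least*

$$\gamma\,n^2e^{\alpha\mu(n,k)}.$$

*For $\varepsilon=1/3$, the function can be scaled to have integer coefficients of $O(n)$ bits.*

**Earlier work.** For the standard objective function on the Klee–Minty cube, the worst case is known to be $\Theta(n^2)$; see Gärtner, Henk and Ziegler [6] and [11]. Other linear functions on this polytope were used by Gärtner, Helbling, Ota and Takahashi [5] to obtain exponentially large shadows.

Friedmann, Hansen and Zwick proved that RANDOM-FACET is superpolynomial on linear programs. Their bound, in the corrected form given in [3], is $\exp(\tilde\Omega(m^{1/3}))$ for $m$ inequalities. It uses specially built Markov decision processes and shortest path instances [2, 3]. Theorem 1.4 (ii) with $k=n$ gives $\exp(\Omega(\sqrt m))$, on a prescribed polytope with two variables per inequality.

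The proofs borrow several ideas. The chains of Section 2 are a form of Gärtner's fingerprints [4]. Averaging over random linear forms over $GF(2)$ is Matoušek's idea [11]. Protecting parts of a construction from random deletion by redundancy is used in [2, 3].

**The algorithm.** For $S\subseteq[n]$, the face $(v,S)$ consists of the vertices that agree with $v$ outside $S$. Its optimal vertex $u=\operatorname{sink}(v,S)$ is determined, in order of increasing index, by

$$u_i=\operatorname{sign}y_i(u)\quad(i\in S),\qquad u_i=v_i\quad(i\notin S).\tag{3}$$

**Algorithm 1.5** RANDOM-FACET$(v,S)$ computes $\operatorname{sink}(v,S)$ as follows.

1. If $S$ is empty, return $v$.
2. Draw $i\in S$ uniformly, and let $u:=$ RANDOM-FACET$(v,S\setminus\{i\})$.
3. If $i$ is not improving at $u$, return $u$.
4. Otherwise, pivot to $u\oplus i$ and return RANDOM-FACET$(u\oplus i,S\setminus\{i\})$.

In [4], the last call uses $S$ in place of $S\setminus\{i\}$. By [4, Theorem 2.4], both versions have the same expected number of pivot steps.

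## 2 Pivot Steps as Chains

Fix a forest cube, a nondegenerate objective function and a start vertex $v$. Give each index $i$ an independent *clock* $\tau_i$, uniform in $[0,1]$. We may assume that the clocks are distinct. Put

$$S(t):=\{i\in[n]\mid\tau_i>\tau_t\}.$$

A *chain* is a nonempty sequence of indices with increasing clocks. To each element of a chain we attach a vertex, called its *sink*. The sink of the first element $t$ is $\operatorname{sink}(v,S(t))$. If $t$ has sink $u$ and is followed by $t'$, then $t'$ has sink

$$u'=\operatorname{sink}(u\oplus t,S(t')).$$

The chain is *valid* if every element is improving at its sink.

**Lemma 2.1** *The expected number of pivot steps of RANDOM-FACET$(v,[n])$ equals the expected number of valid chains.*

**Proof.** Modify Step 2 so that it picks the index $i\in S$ with the smallest clock. Then $i$ is uniform in $S$, and given $i$, the order of the clocks in $S\setminus\{i\}$ is uniform. The vertex $u$ depends only on $v,S$ and $i$. By induction on $|S|$ and linearity of expectation, the modification preserves the expected number of pivot steps.

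For fixed clocks, we show by induction on $|S|$ that the pivot steps of a call correspond to the valid chains within $S$, taken with respect to the start vertex of that call. The chains avoiding $i$ account for the first recursive call. A chain containing $i$ begins with $i$, and it can only be valid if Step 4 is reached. In that case the chain $(i)$ accounts for the pivot step, and the longer valid chains account for the second call. □

The clocks belong to coordinates of the cube. For a fixed random order of the inequalities of a general linear program, the analogous equality of expectations fails [3].

**Lemma 2.2** *Let $t,t'$ be consecutive elements of a chain, valid or not, with sinks $u,u'$.*

*(i) If $i\ne t$ and $y_i(u)=y_i(u')$, then $u_i=u'_i$.*

*(ii) If $i$ is not a proper descendant of $t$, then $y_i(u)=y_i(u')$.*

*(iii) The index $t'$ is improving at $u'$ if and only if $y_{t'}(u)\,y_{t'}(u')<0$.*

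**Proof.** Note that $S(t')\subseteq S(t)$. If $i\in S(t')$, both $u_i$ and $u_i'$ are the signs of the respective prices. If $i\notin S(t')$ and $i\neq t$, then $u'_i$ is copied from $u_i$. This proves (i), and (ii) follows from (i) and (2) by induction on $i$. Finally, $t'\in S(t)\setminus S(t')$, so $u'_{t'}=u_{t'}=\operatorname{sign}y_{t'}(u)$. This gives (iii). □

## 3 The Upper Bound

By Lemma 2.2, a valid chain runs down a path of the forest. Fix an index $f$ and a proper descendant $f'$. Cut the path from $f$ to $f'$ into *segments*, starting a new one at $f$ and at every later index $i$ with $a_i\ne0$. Segments containing neither $f$ nor $f'$ are called *inner*.

A *record* of a sequence of indices is an index whose clock exceeds all earlier clocks in the sequence.

**Lemma 3.1** *Consider a valid chain from $f$ to $f'$, and let $Q$ be the concatenation of the segments it meets. Every element of the chain is a record of $Q$.*

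**Proof.** The first element $f$ is a record. Let $t,t'$ be consecutive elements, with sinks $u,u'$. By induction, it suffices to show that no $i\in Q$ strictly between $t$ and $t'$ belongs to $S(t')$. Suppose that one does. It lies in the segment of $t$ or in that of $t'$.

*Case 1: $i$ lies in the segment of $t$.* The absolute value of the price is constant along a segment, and $y_t(u)=y_t(u')$. Since $i\in S(t')\subseteq S(t)$,

$$u_iy_i(u)=|y_t(u)|=|y_t(u')|=u'_iy_i(u').$$

The next index on the path therefore has the same price at $u$ and $u'$. By Lemma 2.2 (i), this equality propagates down to $t'$, contradicting Lemma 2.2 (iii).

*Case 2: $i$ lies in the segment of $t'$.* Choose the last such $i$ before $t'$. Then

$$y_{t'}(u)=|y_i(u)|\prod_pu_p,\qquad y_{t'}(u')=|y_i(u')|\prod_pu'_p,$$

where $p$ runs over the path strictly between $i$ and $t'$. These $p$ differ from $t$ and lie outside $S(t')$, so $u_p=u'_p$. The two prices have the same sign, again contradicting Lemma 2.2 (iii). □

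We use the classical fact that position $p$ of a random permutation is a record with probability $1/p$, and that these events are independent [13].

**Proof of Theorem 1.4 (i).** Fix a set $J$ of inner segments. Let $Q$ be the concatenation of these segments and those containing $f$ or $f'$, in path order. The expected number of sets of records of $Q$ that contain $f$ and $f'$ is

$$\frac1{|Q|}\prod_{p=2}^{|Q|-1}\Big(1+\frac1p\Big)=\frac12.\tag{4}$$

A segment $B\in J$ ending at position $p_B$ of $Q$ contributes the factor $(p_B+1)/(p_B-|B|+1)$ to this product. If we require the set to meet $B$, this factor decreases by $1$, which multiplies it by $|B|/(p_B+1)$. By Lemma 3.1, the expected number of valid chains from $f$ to $f'$ is thus at most $W/2$, where

$$W:=\sum_J\prod_{B\in J}\frac{|B|}{p_B+1}.$$

(The positions $p_B$ depend on $J$.) There are at most $k$ inner segments, so $W\le2^k$.

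For $k\geq1$ we need a second estimate. Put an inner segment into class $h$ if $e^h\le|B|<e^{h+1}$, and let $k_h$ be the size of this class. If $B$ is the $j$-th member of class $h$ in $J$, then $p_B\ge je^h$, so its factor is at most $e/j$. Using $\sum_rx^r/r!^2\le e^{2\sqrt x}$, as in [4], we get

$$W\le\prod_h\sum_r\binom{k_h}r\frac{e^r}{r!}\le\exp\Big(2\sqrt e\sum_h\sqrt{k_h}\Big).$$

We have $\sum_hk_h\le k$ and $k_h\le ne^{-h}$. Let $L=\ln(en/k)\geq1$ and $G=\lceil\ln(n/k)\rceil\le L$. Applying Cauchy–Schwarz to the classes $h<G$ and summing a geometric series for the others gives

$$\sum_h\sqrt{k_h}\le\sqrt{kG}+\frac{\sqrt k}{1-e^{-1/2}}\le3.55\sqrt{kL}.$$

Hence $W\le e^{12\sqrt{kL}}$. Together with $W\le 2^k$, this shows $W\le e^{12\mu(n,k)}$ for all $k\ge0$.

There are $n$ chains with one element, and at most $\binom n2$ pairs $(f,f')$. By Lemma 2.1, the expected number of pivot steps is at most

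$$n+\frac12\binom n2e^{12\mu(n,k)}\le\frac{n(n+3)}4e^{12\mu(n,k)}.\qquad\square$$

For $k=0$, this lowers the leading constant in [4, Theorem 5.3] from $3/4$ to $1/4$.

The next statement goes back to [6]. It supplies the factor $n^2$ of the lower bound, and I include a proof in the present language.

**Lemma 3.2** *On the $n$-dimensional Klee–Minty cube with $a=(a_1,0,\dots,0)$, $a_1>0$, and a uniformly random start vertex, the expected number of valid chains is $n(n+3)/8$.*

**Proof.** By Lemma 3.1, a valid chain starting at $f$ consists of records of $f,f+1,\dots,n$. Conversely, let $t,t'$ be consecutive in a chain of such records. Their sinks differ at $t$ and at no other index before $t'$. Since $y_{t'}(u)=a_1u_1\cdots u_{t'-1}$, Lemma 2.2 (iii) shows that $t'$ is improving at its sink.

Such a chain is therefore valid exactly if $f$ is improving at its sink $u$. Given the clocks, this has probability $1/2$, because $u_f=v_f$ while $y_f(u)$ depends only on $v_1,\dots,v_{f-1}$. By (4), the expectation is $\frac12\big(n+\frac12\binom n2\big)$. □

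## 4 Folding Objective Functions

From now on the polytope is the Klee–Minty cube, so that $y_{i+1}=v_iy_i+a_{i+1}$.

We partition $[n]$ into intervals called *gates*, and allow $a_i\ne0$ only at the first index of a gate. This value is the gate's *coefficient*. At a vertex $v$, the *sign* $s$ of a gate is the product of its entries $v_i$, and its *input* $Y$ is the price of its first index. The input of the next gate is $sY$ plus that gate's coefficient. We say that a gate *folds* at $v$ if $sY>0$, so that it passes on $|Y|$.

Here is the idea. With the standard objective function, a pivot step only changes the signs of prices, and the next fold removes all trace of it. To make the effect last, we group the gates into *stages*. Each stage records a random parity of its gate signs in the low-order digits of the price, and then erases the high-order digits by folding. The next stage reads this parity, which determines the sign of the input of many of its gates. Only logarithmically many gates per stage must fold without fail. We make them longer, so that they are unlikely to lose all their free indices early.

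**One stage.** Let $q\ge2$ be a power of two, and set

$$m:=512q,\qquad b:=\log_2m,\qquad c:=2b+4,\qquad d:=m+c.$$

Since $b\ge10$, we have $c^2\le m$, and in particular $d\le2m$. A stage has $d$ gates. They carry *shifts* $\beta_1,\dots,\beta_d$, in the following order.

| type of gate | number | shifts |
|---|---|---|
| decoding | $b+1$ | $4m\cdot2^b,\ \dots,\ 4m\cdot2,\ 4m$ |
| main | $m$ | $2,\ \dots,\ 2$ |
| erasing | $b+3$ | $2^{b+2},\ \dots,\ 2,\ 1$ |

The $c$ decoding and erasing gates are the *control gates*.

We first study an idealized stage. For an integer $H$ and signs $s_1,\dots,s_d$, let

$$z_1:=4mH+1,\qquad z_{p+1}:=s_pz_p-\beta_p\quad(p\in[d]).\tag{5}$$

All shifts except the last are even, so $z_1,\dots,z_d$ are odd.

**Lemma 4.1** *Suppose that $0\le H\le2m$, and that $s_pz_p>0$ for all control gates $p$.*

*(i) We have $s_dz_d=1$.*

*(ii) Let $p$ be a main gate other than the first. Suppose that in every interval of main gates ending at $p-1$, more than half of the gates $i$ satisfy $s_iz_i>0$. Then $z_p>0$ if $H$ is even, and $z_p<0$ if $H$ is odd.*

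**Proof.** The map $x\mapsto|x|-2^i$ sends $[-2^{i+1},2^{i+1}]$ into $[-2^i,2^i]$. A decoding gate with shift $4m\cdot2^i$ turns a number of the form $4mw\pm1$, with $w$ an integer, into one of the form $4m(|w|-2^i)\pm1$. We start with $w=H\le2^{b+1}$, so we end with $|w|\le1$ and $w\equiv H+1\pmod2$. At the first main gate, therefore,

$$|z|=1\ \text{ if $H$ is odd},\qquad|z|=4m\pm1\ \text{ if $H$ is even}.$$

A main gate changes $|z|$ by at most $2$. At the first erasing gate we thus have $|z|\le6m+1\le2^{b+3}$. It follows that $|z_d|\le2$. As $z_d$ is odd, this proves (i).

In (ii), the interval $\{p-1\}$ shows that $z_p=|z_{p-1}|-2$. If $H$ is even, then $|z_{p-1}|\ge2m-1$, and so $z_p>0$.

If $H$ is odd, we claim that $|z_{p-1}|=1$. Otherwise, let $i<p-1$ be the last main gate before $p-1$ with $|z_i|=1$. Then $|z_h|\ge3$ for $i<h<p$, which forces $s_iz_i<0$. Each gate $h\in\{i,\dots,p-1\}$ consequently lowers $|z|$ by exactly $2$ if $s_hz_h>0$, and raises it by exactly $2$ if not. The first kind is in the majority, so $|z_p|<|z_i|=1$. This is impossible for an odd number. Hence $z_p=-1$. □

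**The lengths.** Let $\ell,N\ge1$ be integers. The first gate, called the *head*, has length $N$. It is followed by stages $1,\dots,\ell$. For $j\ge0$, define

$$\lambda_j:=\frac1N\Big(1+\frac1q\Big)^{-j},\qquad M_j:=\lceil2/\lambda_j\rceil,\qquad\text{so that }\ 2\le M_j\lambda_j\le3.$$

In stage $j$, main gates have length $M_j$ and control gates have length $cM_j$. The stage has length $(m+c^2)M_j\le6m/\lambda_j$. The total length is at most $N+6mN(q+1)(1+1/q)^\ell$, so everything fits into dimension $n$ if

$$n\ge5120\,q^2N\Big(1+\frac1q\Big)^\ell.\tag{6}$$

We assume (6), and add any unused indices to the very last gate.

**The coefficients.** The objective function depends on bit vectors $\eta_1,\dots,\eta_\ell\in\{0,1\}^d$. Put

$$U_0:=0,\quad U_j:=(8m^2)^{\ell+1-j}\ \ (1\le j\le\ell+1),\qquad\kappa_0:=1,\quad\kappa_j:=\sum_{p}\eta_{j,p}\ \ (j\in[\ell]).$$

The head has coefficient $a_1:=2mU_1+1$. Gate $p$ of stage $j$ has coefficient

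$$a_{j,p}:=2m\,\eta_{j,p}U_{j+1}+\begin{cases}(2m\kappa_{j-1}+1)U_j-U_{j-1},&p=1,\\-\beta_{p-1}U_j,&p>1.\end{cases}\tag{7}$$

Since $a_1$ is odd and all other coefficients are even, all prices are odd. The objective function is thus nondegenerate. It is $(1024q\ell)$-sparse, because $\ell d\le2m\ell$.

For a vertex $v$, let $s_0$ be the sign of the head. Let $s_{j,p}$ and $Y_{j,p}$ be the sign and the input of gate $p$ in stage $j$. Define

$$H_0(v):=\frac{1+s_0}2,\qquad H_j(v):=\sum_{p=1}^d\eta_{j,p}\,\frac{1+s_{j,p}s_{j,p+1}\cdots s_{j,d}}2.\tag{8}$$

These are integers between $0$ and $2m$. Let $z_{j,p}$ be the numbers (5) obtained from $H=H_{j-1}(v)$ and the signs of stage $j$. The next lemma says that the actual stages behave like the idealized one.

**Lemma 4.2** *If all control gates of the stages before stage $j$ fold at $v$, then $Y_{j,p}$ and $z_{j,p}$ have the same sign for all $p\in[d]$.*

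**Proof.** We prove by induction on $j$ that

$$Y_{j,p}=U_jz_{j,p}+2mU_{j+1}\sum_{i=1}^p\eta_{j,i}\,s_{j,i}\cdots s_{j,p-1}\ \pm1,\tag{9}$$

where an empty product equals $1$. This suffices: $z_{j,p}$ is odd, and the remaining terms have total absolute value at most $4m^2U_{j+1}+1<U_j$.

The gate immediately before stage $j$ passes on the value

$$sY=U_{j-1}+2mU_j\big(2H_{j-1}(v)-\kappa_{j-1}\big)\pm1.$$

For $j=1$, this is just $s_0a_1$. For $j>1$, the induction hypothesis shows that stage $j-1$ satisfies the assumptions of Lemma 4.1. So $s_{j-1,d}z_{j-1,d}=1$, and the formula follows from (8) and (9).

Adding $a_{j,1}$ yields (9) for $p=1$. Multiplying (9) by $s_{j,p}$ and adding $a_{j,p+1}$ yields it for $p+1$. □

## 5 The Lower Bound

This section proves the following statement. Theorem 1.4 (ii) follows from it by a choice of parameters, which is made in the appendix.

**Theorem 5.1** *Assume (6). Choose the bits $\eta_{j,p}$ and the entries of the start vertex in the head independently and uniformly, and let all other entries be $+1$. Averaged over these choices, RANDOM-FACET takes at least $N^28^\ell/(4e)$ expected pivot steps on the objective function (7).*

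We will extend the valid chains of the head by one index from each stage. The *key* of a gate is its index with the largest clock, and this clock is the gate's *closing time*. A gate is *open* at time $\theta$ if its closing time exceeds $\theta$, and *closed* otherwise.

Put $T_j:=e^{-\lambda_j}$, so that $T_0<T_1<\cdots$. A gate of length $M$ is closed at time $T_j$ with probability $e^{-M\lambda_j}$.

**Definition 5.2** *A main gate of stage $j$, other than the first, is* good *if*

*(a) its closing time lies in $(T_{j-1},T_j]$,*

*(b) in every interval of main gates ending immediately before it, more than half of the gates are open at time $T_j$, and*

*(c) all control gates of stage $j$ are open at time $T_{j+1}$.*

**Lemma 5.3** *The expected number of good gates in each stage is at least $16$.*

**Proof.** For a given gate, the three conditions concern disjoint sets of clocks, so they are independent. Let $\delta:=e^{-M_j\lambda_j}\in[e^{-3},e^{-2}]$. Since $\lambda_{j-1}=(1+1/q)\lambda_j$, condition (a) has probability

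$$\delta\big(1-e^{-M_j\lambda_j/q}\big)\ge e^{-3}\big(1-e^{-2/q}\big)\ge e^{-3}/q.$$

For (b), read the preceding main gates backwards, stepping up for an open gate and down for a closed one. This is a random walk with downward probability $\delta$. By the gambler's ruin formula, such a walk stays positive forever with probability $1-2\delta>0.72$.

Since $M_j\lambda_{j+1}\ge1$, condition (c) fails with probability at most $ce^{-c}<0.01$. The expectation is therefore at least $(m-1)\cdot(e^{-3}/q)\cdot0.72\cdot0.99>16$. □

By (3), the entries of a sink within the head do not depend on anything that follows the head. In particular, the validity of a chain within the head does not depend on the bits $\eta_{j,p}$.

**Lemma 5.4** *Fix clocks for which the head is closed at time $T_0$, and a start vertex with all entries outside the head equal to $+1$. Fix a valid chain $C$ within the head, and in each stage $j$ a good gate $\Gamma_j$, with key $t_j$. Then the chain $(C,t_1,\dots,t_\ell)$ is valid with probability at least $2^{-(\ell-1)}$ over the choice of $\eta_1,\dots,\eta_\ell$.*

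**Proof.** By (a), the extended sequence is a chain. Let $t_0$ be the last element of $C$, and let $u^j$ be the sink of $t_j$ for $0\le j\le\ell$. We prove four claims.

**Claim 1.** Let $t$ be any element of the extended chain, with sink $u$. Every gate $\Gamma$ other than the head that is open at time $\tau_t$ folds at $u$.

*Proof of Claim 1.* Let $i$ be the first index of $\Gamma$ in $S(t)$. We show in addition, by induction along the chain, that $u_p=+1$ for all $p>i$ in $\Gamma$.

We have $u=\operatorname{sink}(w,S(t))$, where $w$ is either the start vertex or the previous sink with one entry flipped. That entry lies in the head or is the key of a gate that has already closed, so it is not in $\Gamma$. The index $i$ can only increase along the chain. In both cases, therefore, $w_p=+1$ for all $p>i$ in $\Gamma$.

By (3), $u_iy_i(u)>0$. If $p>i$ lies in $\Gamma$ and $u_{p-1}y_{p-1}(u)>0$, then $y_p(u)>0$. Hence $u_p=+1$, whether or not $p\in S(t)$, and $u_py_p(u)>0$. At the last index of $\Gamma$, this inequality says that $\Gamma$ folds.

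**Claim 2.** All control gates fold at all sinks of the extended chain.

*Proof of Claim 2.* Consider stage $j$. For chain elements with clock at most $T_{j+1}$, use (c) and Claim 1. The other elements are the $t_i$ with $i>j+1$. By Lemma 2.2, $u^i$ and $u^{i-1}$ agree at all indices before $t_{i-1}$, and these include the stages up to $j$. The claim follows by induction on $i$.

In particular, Lemma 4.2 applies to every stage at every sink of the chain. For $j\in[\ell]$, let $E_j$ be the event

$$H_{j-1}(u^{j-1})\not\equiv H_{j-1}(u^j)\pmod2.$$

**Claim 3.** If $E_j$ holds, then $t_j$ is improving at $u^j$.

*Proof of Claim 3.* By Claim 1, the gates that are open at time $T_j$ fold at both $u^{j-1}$ and $u^j$. By (b), Claim 2 and Lemma 4.2, we may apply Lemma 4.1 (ii) to $\Gamma_j$ at both vertices. Under $E_j$, the two inputs of $\Gamma_j$ have opposite signs.

The gate $\Gamma_j$ is disjoint from $S(t_j)$ and does not contain $t_{j-1}$. So $u^{j-1}$ and $u^j$ agree on it, and the two prices of $t_j$ also have opposite signs. Now use Lemma 2.2 (iii).

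**Claim 4.** At all sinks of the extended chain, the gate signs of stages $1,\dots,j$ are determined by $\eta_1,\dots,\eta_{j-1}$.

*Proof of Claim 4.* Use induction along the chain and, within a sink, from left to right. The head does not depend on the bits at all. A closed gate inherits its sign from the start vertex or from the previous sink, reversed if the gate contains the previous chain element. An open gate $p$ of a stage $h\le j$ folds, so its sign is that of $z_{h,p}$. By (5) and (8), this number depends only on earlier gate signs and, if $h>1$, on $\eta_{h-1}$.

We can now compute the probability that all events $E_j$ hold. The head is closed at time $\tau_{t_1}$ and contains $t_0$. Its signs at $u^0$ and $u^1$ are thus opposite, and $E_1$ always holds.

Let $j\ge2$, and condition on $\eta_1,\dots,\eta_{j-2}$. By Claim 4, this decides $E_1,\dots,E_{j-1}$ and fixes the sign vectors of stage $j-1$ at $u^{j-1}$ and $u^j$. These vectors differ at $\Gamma_{j-1}$, which contains $t_{j-1}$ and is closed at time $\tau_{t_j}$.

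A sign vector is determined by its suffix products. Hence the set $D$ of those $p$ for which $s_{j-1,p}\cdots s_{j-1,d}$ differs between the two vertices is nonempty. By (8), $E_j$ holds exactly if $\sum_{p\in D}\eta_{j-1,p}$ is odd, and this has conditional probability $1/2$.

All events therefore hold simultaneously with probability $2^{-(\ell-1)}$. In that case the chain is valid, by Claim 3. □

**Proof of Theorem 5.1.** By Lemma 3.2, the expected number of valid chains within the head is at least $N^2/8$. Their number depends only on the start vertex and on the relative order of the clocks in the head. It is therefore independent of the event that the head is closed at time $T_0$, which has probability $1/e$.

The numbers of good gates in the stages depend on disjoint sets of clocks, none of them in the head. Different choices of $C,\Gamma_1,\dots,\Gamma_\ell$ give different chains. By Lemmas 5.3 and 5.4, the expected number of valid chains is at least

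$$\frac{N^2}8\cdot\frac1e\cdot16^\ell\cdot2^{-(\ell-1)}=\frac{N^28^\ell}{4e}.$$

Lemma 2.1 completes the proof. □

## 6 Discussion

Let $R(n,k)$ be the largest expected number of pivot steps on the $n$-dimensional Klee–Minty cube, over all nondegenerate $k$-sparse objective functions and all start vertices. As $n\to\infty$, Theorem 1.4 gives the following picture.

| sparsity | $R(n,k)$ |
|---|---|
| $k=O(1)$ | $\Theta(n^2)$ |
| $k\to\infty$, $k\le\ln n$ | $n^2\exp(\Theta(k))$ |
| $\ln n\le k\le n$ | $\exp\big(\Theta(\sqrt{k\ln(en/k)})\big)$ |

In particular, $R(n,k)$ is quadratic if and only if $k=O(1)$, and polynomial if and only if $k=O(\log n)$. It is $\exp(\Theta(\sqrt n))$ if and only if $k=\Omega(n)$. The quadratic and the subexponential bound of [4] are thus the two ends of one scale, and both are attained on the same polytope.

The hard instances are easy for RANDOM-EDGE, which flips a uniformly random improving index. On any forest cube, let $i$ be the smallest improving index. It remains improving until it is flipped, which takes at most $n-i+1$ steps in expectation. Afterwards no index up to $i$ is ever improving again. This familiar argument [6, 7] bounds the expected number of steps by $n(n+1)/2$ for every nondegenerate objective function.

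I have not optimized the constants, and the two constants in the exponents of Theorem 1.4 are far apart. The lower bound concerns the expectation and is obtained by averaging over the bits $\eta_{j,p}$. It would be interesting to find an explicit choice of these bits, and to know whether $\ln R(n,n)/\sqrt n$ converges. The proof also says nothing about the recent algorithm of Hansen and Zwick [8], which improves on the bound for RANDOM-FACET by finding the sink with $e^{\sqrt{(2+o(1))n}}$ expected queries.

## Appendix

Here we deduce Theorem 1.4 (ii) from Theorem 5.1. Put $\alpha:=2^{-16}$, $\mu:=\mu(n,k)$ and $\ell:=\lfloor\alpha\mu\rfloor$.

If $\ell=0$, then $e^{\alpha\mu}<e$. By Lemmas 2.1 and 3.2, the standard objective function has a start vertex with at least $n^2/8$ expected pivot steps. This suffices if $\gamma\le1/(8e)$.

Now let $\ell\ge1$ and $L:=\ln(en/k)\ge1$. Let $q$ be the smallest power of two with $q\ge\max\{2,\ell/L\}$. Then $q\le\max\{2,2\ell/L\}\le2\ell$. From $\ell\le\alpha k$ and $\ell^2\le\alpha^2kL$ we obtain

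$$q\ell\le2\alpha k,\qquad q^2\le2q\ell\le4\alpha k.$$

The first inequality gives $1024q\ell\le k$, so the objective function (7) is $k$-sparse. Since $(1+1/q)^\ell\le e^{\ell/q}\le en/k$, the second gives

$$K:=5120\,q^2\Big(1+\frac1q\Big)^\ell\le20480\,e\alpha n\le n.$$

Hence $N:=\lfloor n/K\rfloor$ is a positive integer satisfying (6), and $N\ge n/(2K)$. We also have $K\le20480\,\ell^2(3/2)^\ell$. By Theorem 5.1, some choice of the bits and of the start vertex leads to at least

$$\frac{N^28^\ell}{4e}\ge\frac{n^2}{4e\cdot40960^2}\cdot\frac{(32/9)^\ell}{\ell^4}$$

expected pivot steps. Because $32/9>e$ and $\ell>\alpha\mu-1$, this is at least $\gamma n^2e^{\alpha\mu}$ for an absolute constant $\gamma>0$.

Finally, $\ell\le\mu\le\sqrt n$ and $m\le1024\ell$, so the integers $a_i$ have $O(\sqrt n\log n)$ bits. For $\varepsilon=1/3$, scaling by $3^{n-1}$ turns the objective function into $\sum_i3^{n-i}a_ix_i$, whose coefficients are integers of $O(n)$ bits. □
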